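\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\mle}{\hat{\theta}}
\DeclareMathOperator{\spn}{span}

\title{The number of sums in the maximum likelihood estimator\\
and the scope of the Delta method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Delta method applies directly to a Maximum Likelihood Estimator (MLE)
that is a function of finitely many sums $\sum_i g_j(X_i)$. We ask for the
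least number $\kappa_n$ of continuous sums needed at sample size $n$. For
regular analytic one-parameter models and $n\geq3$ we prove that
$\kappa_n=\min(r,n)$, where $r\leq\infty$ is the order of the model as a
curved exponential family, unless the score takes one of three explicit forms.
For these forms exactly one sum can be saved, at least locally. Two of them are
elementary; the third is an elliptic integral and occurs only for $n=3$. For
instance, the Cauchy location MLE needs $n$ sums, whereas the logistic one
needs $n$ when $n$ is odd and $n-1$ when $n$ is even. We also show that,
whatever the number of parameters, $k$ analytic sums which determine the MLE at
a single sample size $n\geq k+2$ form a sufficient statistic. This threshold
is sharp.
\end{abstract}

\section{Introduction}
\label{sec:intro}

One of the oldest ideas in mathematical statistics is that the form of the
maximum likelihood estimator (MLE) identifies the model. It is due to Gauss for
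location families and to \cite{Poincare} for a general parameter. Under the
conditions listed later in this section, it can be stated as follows.

\begin{theorem}[Gauss's principle]\label{thm:gauss}
Let $X_1,\ldots,X_n$ be i.i.d.\ with density $f(x|\theta)$, $\theta$ scalar,
and assume (A1)--(A3). If the MLE satisfies
\begin{equation}\label{eq:onesum}
q\big(\mle_n(\xb)\big)=\frac1n\sum_{i=1}^n g(x_i)
\end{equation}
for all samples $\xb$ of all sizes, with $q$ continuous and one-to-one, then
the model is a one-parameter exponential family.
\end{theorem}

Relation \eqref{eq:onesum} is the hypothesis under which \cite{AL} use the
Delta method to bound the distance between the MLE and its normal limit. The
Delta method works equally well for a function of several sums \citep{PM}, so
it is natural to ask how many sums a given MLE needs. For an open interval $J$
of observations, let $\kappa_n(J)$ be the least $k$ for which
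\begin{equation}\label{eq:rep}
\mle_n(\xb)=F\Big(\sum_{i=1}^n g(x_i)\Big)\qquad\text{for all }\xb\in J^n,
\end{equation}
with $g:J\to\R^k$ continuous and $F$ arbitrary. Both $g$ and $F$ may depend on
$n$. Some regularity is indispensable, since a single discontinuous sum can
encode the whole unordered sample. We write $\kappa_n=\kappa_n(I)$, where $I$
is the full interval of observations under consideration.

Our aim is to determine this number. The answer depends on the model in a
perhaps unexpected way. For $n\geq3$ we shall find that
\begin{itemize}
\item the scale parameter of the Weibull distribution has $\kappa_n=1$, while
its shape parameter has $\kappa_n=n$;
\item the location parameter of every Student distribution, the Cauchy
included, has $\kappa_n=n$;
\item for the location parameter of the logistic distribution, $\kappa_n$ is
the largest odd number not exceeding $n$;
\item the scale parameter of the Generalised Beta distribution of the second
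kind, with Beta parameters $a,b$, has $\kappa_n=n-1$ if $na/(a+b)$ is an
integer and $\kappa_n=n$ otherwise.
\end{itemize}
These are instances of Theorem~\ref{thm:main}, which lists all the models in
which the MLE needs fewer sums than the entire likelihood function does.

We now fix the notation and assumptions. The parameter space $\Theta$ is an
open interval, and $I$ is an open interval contained in the support. We write
$l(\theta,x)=\log f(x|\theta)$ and denote the score by $s=\partial_\theta l$.
A prime on $s$ always means differentiation with respect to $x$. We assume that
\begin{itemize}
\item[(A1)] $l$ is real analytic on $\Theta\times I$;
\item[(A2)] for every $n$ and every $\xb\in I^n$ the likelihood has a smallest
global maximiser $\mle_n(\xb)\in\Theta$, and $\mle_n$ is continuous at the
constant samples $(x,\ldots,x)$;
\item[(A3)] $\mle_1$ is not constant, and
$\partial_\theta s(\mle_1(x),x)<0$ for all $x\in I$.
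\end{itemize}
The \emph{order} of the model is
$r=\dim\spn\{s'(\theta,\cdot):\theta\in\Theta\}\leq\infty$. Thus $r\leq k$
exactly when, on $I$,
\begin{equation}\label{eq:expfam}
f(x|\theta)=\exp\{\eta(\theta)\cdot g(x)-A(\theta)+S(x)\}
\end{equation}
with $\R^k$-valued $\eta$ and $g$. We never use that $f$ integrates to one, so
the results hold for M-estimators as well.

Earlier work is mainly concerned with as many sums as parameters.
\cite{Campbell} and \cite{Bondesson} extend Poincar\'e's result to general
$g$, to several parameters and to nuisance parameters.
\citet[Appendix~A]{Pinelis} shows, in response to \cite{AL}, that
\eqref{eq:onesum} confines one to exponential families. For the sample mean in
a location family, \cite{AG} prove that one sample size $n\geq3$ is enough, and
\cite{DLS} find the minimal sample size at which a given MLE characterises a
one-parameter group family. For the whole likelihood function, as opposed to
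its maximiser, the count $\min(r,n)$ is the Darmois--Koopman--Pitman theorem in
the form of \cite{BNP}. In machine learning, \eqref{eq:rep} is known as a
sum-decomposition, and \cite{Wagstaff} show that some continuous symmetric
functions need $n$ sums. To our knowledge, neither the exact number for MLEs
nor the exceptional models have been identified before. Our tools are a
determinantal functional equation, Weierstrass functions and coverings of
compact Riemann surfaces.

In Section~\ref{sec:main} we state and prove our results and compare them with
the literature. In Section~\ref{sec:examples} we compute $\kappa_n$ for
specific distributions.

\section{The number of sums needed for the MLE}
\label{sec:main}

Fix $n\geq3$. We call an open interval $J\subset I$ \emph{small} if there is an
open interval $\Theta_J\supset\mle_n(J^n)$ such that $s'\neq0$ and
$\partial_\theta s<0$ on $\Theta_J\times J$. Every open subinterval of $I$
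contains a small one. Indeed, $\mle_1$ is analytic by the implicit function
theorem and is not constant, so
$s'(\mle_1(x),x)=-\mle_1'(x)\,\partial_\theta s(\mle_1(x),x)$ has isolated
zeros; away from them we use the continuity in (A2). For $J$ small and
$\xb\in J^n$, the MLE is the only root in $\Theta_J$ of
$\sum_i s(\theta,x_i)=0$. It is therefore analytic in $\xb$, with
\begin{equation}\label{eq:grad}
\frac{\partial\mle_n}{\partial x_i}
=-\frac{s'(\mle_n,x_i)}{\sum_j\partial_\theta s(\mle_n,x_j)}\neq0 .
\end{equation}
These derivatives have a common sign, so that $\mle_n(J^n)=\mle_1(J)$.

We need two lemmas. The first combines three familiar devices: steering the
estimate with one observation, as in the classical proofs of Gauss's principle;
invariance of domain, as in \cite{BNP}; and regularising a functional equation
by integration \citep{Aczel}.

\begin{lemma}\label{lem:reg}
Suppose that \eqref{eq:rep} holds on a small interval $J$. Then
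$k\geq\min(r,n-1)$. If $k=n-1\leq r$, then $g$ is analytic.
\end{lemma}

\begin{proof}
For $\xb\in J^{n-1}$ put $T(\xb)=\sum_i g(x_i)$ and
$\Lambda_{\xb}(\theta)=\sum_i s(\theta,x_i)$. We have
\begin{equation}\label{eq:append}
\mle_n(\xb,z)=\mle_n(\tilde\xb,z)\ \text{ for all $z$ in an open interval}
\quad\Longrightarrow\quad\Lambda_{\xb}=\Lambda_{\tilde\xb}.
\end{equation}
Indeed, both analytic functions equal $-s(\theta,z)$ at
$\theta=\mle_n(\xb,z)$, and these values of $\theta$ fill an interval by
\eqref{eq:grad}.

Let $m=\min(r,n-1)$. Choose $\theta_1,\ldots,\theta_m$ such that the
$s'(\theta_j,\cdot)$ are linearly independent, and then
$x_1,\ldots,x_m\in J$ with $\det[s'(\theta_j,x_i)]\neq0$. Freeze the remaining
coordinates of $\xb$. By the inverse function theorem,
$\xb\mapsto\Lambda_{\xb}$ is injective on a non-empty open set $U\subset J^m$.
By \eqref{eq:rep} and \eqref{eq:append}, so is $T$. Invariance of domain gives
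$k\geq m$.

Now let $k=m=n-1$. Then $V=T(U)$ is open, $T|_U$ has a continuous inverse
$t\mapsto\xb(t)$, and
\[
F(t+g(z))=\mle_n(\xb(t),z),\qquad t\in V,\ z\in J.
\]
In particular $F$ is continuous on the open set $V+g(J)$. Fix $z_0\in J$ and an
open ball $B\subset V$ with centre $t_0$. For $\rho\in C_c^\infty(B)$, the
function $H_\rho(w)=\int F(t+w)\rho(t)\,dt$ is smooth near $g(J)$. The function
$H_\rho(g(z))=\int\mle_n(\xb(t),z)\rho(t)\,dt$ is analytic in $z$, and hence so
is $(\partial_jH_\rho)(g(z))=-H_{\partial_j\rho}(g(z))$.

Suppose that all the vectors $\nabla H_\rho(g(z_0))$ were orthogonal to some
$v\neq0$. Then $F$ would be constant in the direction $v$ on $B+g(z_0)$. For
small $\epsilon>0$ and $z$ near $z_0$ we would get
$F(t_0+\epsilon v+g(z))=F(t_0+g(z))$, and \eqref{eq:append} would contradict
the injectivity of $\xb\mapsto\Lambda_{\xb}$ on $U$. Hence some
$H=(H_{\rho_1},\ldots,H_{\rho_k})$ is a local diffeomorphism at $g(z_0)$. Near
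$z_0$, the function $g=H^{-1}\circ(H\circ g)$ is then smooth, and
$g'=[DH(g)]^{-1}(H\circ g)'$ is analytic.
\end{proof}

By a \emph{Weierstrass function} we mean the solution $\wp(u)=u^{-2}+O(u^2)$ of
$\wp'^2=4\wp^3-c_2\wp-c_3$, for arbitrary $c_2,c_3\in\CC$. It is doubly
periodic, or of the form $\gamma^2/12+\gamma^2e^{\gamma u}/(e^{\gamma u}-1)^2$,
or equal to $u^{-2}$. Put
\[
L_j=\spn(1,\wp,\wp',\ldots,\wp^{(j-2)}).
\]
Call a complex space of meromorphic germs at $0$, with basis
$e_1,\ldots,e_j$, \emph{balanced} if $\det[e_l(u_i)]=0$ for all small non-zero
$u_1,\ldots,u_j$ with sum zero. By the addition theorem of \cite{FS}, each
$L_j$, $j\geq2$, is balanced; the degenerate cases follow by continuity in
$c_2,c_3$. Our second lemma is a converse. It belongs to the classical circle
of converses to Abel's theorem \citep{GS,Griffiths}; see \cite{BBS} for a
closely related equation with three points. We include a direct proof of the
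version we need. Here the order of a germ is its order of vanishing at $0$,
negative for a pole.

\begin{lemma}\label{lem:wp}
Let $E$ be a balanced space of holomorphic germs of dimension $n\geq3$ that
contains elements of orders $0,1,\ldots,n-2$. Then $E=\phi L_n$ for some germ
$\phi$ and some Weierstrass function.
\end{lemma}

\begin{proof}
Multiplication by a non-zero germ preserves balance. So does passing to the
subspace of elements whose order exceeds the minimal order $\mu$: multiply the
determinant by $u_j^{-\mu}$ and let $u_j\to0$.

Next, a balanced space of dimension $j\geq3$ cannot have, up to a common shift,
the orders
\begin{equation}\label{eq:forbidden}
\begin{aligned}
&0,1,\ldots,j-2,\ j-1+d &&\text{with } d\geq0,\ d\neq1,\\
\text{or}\quad&0,1,\ldots,j-3,\ j-1,\ j-1+d &&\text{with } d\geq1 .
\end{aligned}
\end{equation}
In these cases the homogeneous part of lowest degree of the determinant is the
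Vandermonde determinant times the Schur polynomial $h_d$, respectively
$h_1h_d-h_{d+1}$, where $h_d$ is the complete symmetric polynomial. It would
have to vanish on the hyperplane $h_1=0$. But for $d\neq1$ the polynomial $h_d$
does not vanish identically there: the hyperplane contains a complex point at
which $\sum_dh_dt^d=1/(1-t^2-t^3)$, and these coefficients are positive for all
$d\neq1$.

Hence $E$ has the orders $0,\ldots,n-2,n$. After division by an element of
order $n$, it contains $1$ and has the orders $-n,\ldots,-2,0$. For
$2\leq j\leq n$, the elements of order at least $-j$ form a balanced space
$E_j$ of dimension $j$. Write $E_2=\spn(1,X)$ and $E_3=\spn(1,X,Y)$. Balance of
$E_2$ says that $X$ is even, so we may take
\[
X=u^{-2}+O(u^2),\qquad Y=u^{-3}+\lambda u^{-1}+O(u).
\]
Let $Y_e$ and $Y_o$ be the even and odd parts of $Y$. At the points
$u-\epsilon,\,-u-\epsilon,\,2\epsilon$ the determinant of $E_3$ equals
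\[
\Big(\frac1{8\epsilon^3}+\frac\lambda{2\epsilon}\Big)
\Big(2\epsilon X'+\frac{\epsilon^3}3X'''\Big)
+\frac{2Y_o-2\epsilon Y_e'+\epsilon^2Y_o''}{4\epsilon^2}-2XY_o+O(\epsilon).
\]
The coefficient of $\epsilon^{-2}$ gives $Y_o=-X'/2$, whence $\lambda=0$. That
of $\epsilon^{-1}$ gives $Y_e=0$. The constant term then gives $X'''=12XX'$.
Integrating twice, $X$ is a Weierstrass function and $E_3=L_3$.

Suppose that $E_{j-1}=L_{j-1}$ with $j\geq4$, and let $Z\in E_j$ have order
$-j$. Subtract from $Z$ an element of $L_j$ so as to remove the coefficients of
$u^{-j},\ldots,u^{-2}$ and $u^0$, and call the result $Z_0$. If $Z_0\neq0$,
then $L_{j-1}+\CC Z_0$ is balanced, because $E_j$ and $L_j$ are and the
determinant is linear in its last column. As $Z_0$ has order $-1$ or positive
order, this contradicts \eqref{eq:forbidden}. So $E_j=L_j$.
\end{proof}

We can now describe the exceptional models and state the main result.

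\begin{definition}\label{def:exc}
The model is \emph{$n$-exceptional} if there are an open interval $J\subset I$,
an analytic function $y:J\to\R$ with $y'\neq0$, and a real polynomial $Q$ of
degree at most $n$, such that for each $\theta\in\mle_1(J)$ the score has one
of the following forms on $J$, with $y=y(x)$:
\begin{align}
s(\theta,x)&=c\left(\log\frac{y-\alpha}{y-\beta}
-\frac1n\log\frac{Q(\alpha)}{Q(\beta)}\right),\tag{E1}\\
s(\theta,x)&=c\left(\frac1{\alpha-y}
-\frac1n\,\frac{Q'(\alpha)}{Q(\alpha)}\right),\tag{E2}\\
s(\theta,x)&=c\left(\int_\alpha^y\frac{dw}{\sqrt{(w-\alpha)Q(w)}}
+\frac\varpi3\right),\quad\text{allowed only if }n=3.\tag{E3}
\end{align}
Here $c\neq0$ and $\alpha\neq\beta$ are complex numbers, $\alpha$ and $\beta$
are not roots of $Q$, and $\varpi$ is a period, possibly zero, of the function
inverse to the integral. These numbers and the branches may depend on
$\theta$, but $y$ and $Q$ may not.
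\end{definition}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and let $n\geq3$. For every open interval $J\subset I$,
\begin{equation}\label{eq:bounds}
\min(r,n-1)\leq\kappa_n(J)\leq\min(r,n).
\end{equation}
If the model is not $n$-exceptional, then $\kappa_n(J)=\min(r,n)$ for every
$J$. If it is $n$-exceptional, then $r=\infty$ and $\kappa_n(J)=n-1$ for some
$J$.
\end{theorem}

\begin{proof}
The lower bound in \eqref{eq:bounds} is Lemma~\ref{lem:reg}, applied to a small
subinterval. The upper bound follows from \eqref{eq:expfam} and from the fact
that the first $n$ power sums determine the unordered sample. The rest of the
proof revolves around the identity
\begin{equation}\label{eq:det}
\det\big[s'(\theta,x_i),\,g_1'(x_i),\ldots,g_{n-1}'(x_i)\big]_{i=1}^n=0
\qquad\text{for }\xb\in J^n,\ \theta=\mle_n(\xb).
\end{equation}
By \eqref{eq:grad}, it says that the differentials of $\mle_n$ and of the $n-1$
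sums are linearly dependent.

We shall use the following computation twice. If
$1/(y-\alpha)=a\wp(u)+b$ with $a\neq0$, then
$(dy/du)^2=(y-\alpha)\tilde Q(y)$ for a polynomial $\tilde Q$ of degree at most
$3$ with $\tilde Q(\alpha)\neq0$. Conversely, for any such $\tilde Q$,
inverting $u=\int_\alpha^y((w-\alpha)\tilde Q(w))^{-1/2}dw$ gives a relation of
this kind. Since $a\wp'(u)=-(y-\alpha)^{-2}\,dy/du$, we then have
\begin{equation}\label{eq:cubic}
\spn(1,\wp(u))\,\frac{du}{\wp'(u)}=\spn(1,y)\,\frac{dy}{\tilde Q(y)} .
\end{equation}

\medskip\noindent\emph{Step 1: exceptional models save one sum.}
Shrink the interval of Definition~\ref{def:exc} so that it is small and
$Q(y)\neq0$ on it. For $\theta\in\mle_1(J)$, the function $s(\theta,\cdot)$ has
exactly one zero in $J$, and this zero determines $\theta$. A given form with
given $\alpha,\beta$ has only countably many branches up to the factor $c$.
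Hence $\alpha$ or $\beta$ takes uncountably many values. These are singular
points of the algebraic functions $\partial s/\partial y$, which therefore span
a space of infinite dimension. So $r=\infty$.

Fix $y_0\in y(J)$ and put
\[
g_j(x)=\int_{y_0}^{y(x)}\frac{(w-y_0)^{j-1}}{Q(w)}\,dw,\qquad
T_j=\sum_{i=1}^ng_j(x_i),\qquad j=1,\ldots,n .
\]
To verify \eqref{eq:det}, let $\sum_is(\theta,x_i)=0$, $y_i=y(x_i)$ and
$P(w)=\prod_i(w-y_i)$. In case (E1) the likelihood equation implies
$(P/Q)(\alpha)=(P/Q)(\beta)$. In case (E2) it implies $(P/Q)'(\alpha)=0$, and
we set $\beta=\alpha$. In both cases, with $\lambda=P(\alpha)/Q(\alpha)\neq0$,
\[
P(w)-\lambda Q(w)=(w-\alpha)(w-\beta)\,p(w),\qquad\deg p\leq n-2 .
\]
Thus $-\lambda/((y_i-\alpha)(y_i-\beta))=p(y_i)/Q(y_i)$ for all $i$, which is a
non-trivial relation between the columns in \eqref{eq:det}. In case (E3) let
$u$ be the integral. By \eqref{eq:cubic}, the differentials $ds,dg_1,dg_2$ span
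$L_3\,du/\wp'(u)$. The likelihood equation says that $u_1+u_2+u_3$ is a period,
so \eqref{eq:det} follows from the addition theorem.

A symmetric holomorphic germ in the variables $y_i-y_0$ is a holomorphic
function of their first $n$ power sums. Each $T_j$ is a non-zero multiple of
the $j$th power sum plus terms of higher degree, so $T_1,\ldots,T_n$ can
replace the power sums as local coordinates. Hence $\mle_n=F(T_1,\ldots,T_n)$
near the constant sample, with $F$ holomorphic on a polydisc. The differentials
$dT_1,\ldots,dT_n$ are independent when the $y_i$ are distinct, so
\eqref{eq:det} forces $\partial_nF=0$. This gives \eqref{eq:rep} with $k=n-1$
on a subinterval.

\medskip\noindent\emph{Step 2: a compact curve for each parameter value.}
Conversely, suppose that $\kappa_n(J)<\min(r,n)$. By \eqref{eq:bounds} we have
$r\geq n$, and \eqref{eq:rep} holds with $k=n-1\geq2$. We may take $J$ small.
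By Lemma~\ref{lem:reg}, $g$ is analytic and $g_1',\ldots,g_k'$ are linearly
independent, for otherwise $n-2$ sums would suffice. Shrinking $J$, we assume
that their Wronskian has no zero. Identity \eqref{eq:det} holds: it is trivial
where the differentials of the sums are dependent, and elsewhere $\mle_n$ is
constant along the level curves of the sums.

Fix $x_*\in J$. After a real linear change of $g$, each $g_j'$ vanishes to
order exactly $j-1$ at $x_*$. Put
\[
y=g_{k-1}'/g_k',\qquad G=\spn_{\CC}(dg_1,\ldots,dg_k).
\]
The function $y$ has a simple pole at $x_*$. Neither $y$ nor $G$ depends on
$\theta$.

If $\mathcal V$ is a space of functions on $J$ of finite dimension less than
$r$, then
\begin{equation}\label{eq:discrete}
\{\theta:s'(\theta,\cdot)\in\mathcal V\}
\ \text{ has no accumulation point in }\Theta .
\end{equation}
Indeed, membership of $\mathcal V$ is expressed by linear relations between
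point values, and these are analytic in $\theta$. We may therefore discard the
values of $\theta$ for which $s'(\theta,\cdot)\in\spn(g_1',\ldots,g_k')$.

Fix any other $\theta\in\mle_1(J)$ and use $u=s(\theta,x)$ as a coordinate on
$J$. Its range contains $0$. By \eqref{eq:det} and the condition on the
Wronskian, Lemma~\ref{lem:wp} applies to $\spn(1,dg_1/du,\ldots,dg_k/du)$.
Hence there are a Weierstrass function and a basis
$\sigma_0,\ldots,\sigma_k$ of $L_n$ such that
\begin{equation}\label{eq:dg}
dg_j=\frac{\sigma_j}{\sigma_0}\,du,\qquad j=1,\ldots,k .
\end{equation}
By analytic continuation this holds on all of $J$. Put
$W=\spn(\sigma_1,\ldots,\sigma_k)$.

Let $C$ be the period torus of $\wp$ or, in the two degenerate cases, the
Riemann sphere with coordinate $v=e^{\gamma u}$ or $u$. The coordinate $u$ maps
$J$ into $C$, and we denote by $o$ the point $u=0$. The differential $du$ has
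no zeros on $C$. On a torus it has no poles. On a sphere its polar divisor is
$N_1+N_2$, where $N_1,N_2$ are the points $v=0,\infty$, or both equal
$u=\infty$; these points are not in the image of $J$.

A dimension count shows that $L_n$ consists of the meromorphic functions
$\sigma$ on $C$ with $\operatorname{div}\sigma+no\geq0$ that, on a sphere, also
satisfy
\begin{equation}\label{eq:glue}
\sigma(N_1)=\sigma(N_2)\ \text{ if }N_1\neq N_2,\qquad
d\sigma(N_1)=0\ \text{ if }N_1=N_2 .
\end{equation}
From now on, the zeros of $\sigma\in L_n$ are those of the divisor
$\operatorname{div}\sigma+no$, which has degree $n$. If $R\in C$ is not a pole
of $du$ and $0\leq m\leq n-1$, then
\begin{equation}\label{eq:RR}
\dim\{\sigma\in L_n:\sigma\text{ vanishes to order at least $m$ at }R\}=n-m .
\end{equation}
On a torus this is the Riemann--Roch theorem. On a sphere the dimension without
\eqref{eq:glue} is $n-m+1\geq2$, and \eqref{eq:glue} is a non-trivial linear
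condition. We now distinguish three cases.

\medskip\noindent\emph{Step 3: $C$ is a sphere and all of $W$ vanishes at $N_1$.}
By \eqref{eq:glue} and a dimension count, $W$ consists of all $\sigma$ with
$\operatorname{div}\sigma+no\geq N_1+N_2$. By \eqref{eq:dg}, $G$ is then the
space of all differentials whose poles are bounded by the $n$ zeros of
$\sigma_0$. Take a coordinate $\tilde y$ on $C$ with its pole at the image of
$x_*$, and let $Q$ be a polynomial whose roots are the finite zeros of
$\sigma_0$, with their multiplicities. Then
\[
G=\{p(\tilde y)\,d\tilde y/Q(\tilde y):\deg p\leq n-2\}.
\]
The differentials $dg_k$ and $dg_{k-1}$ have the two highest orders of
vanishing at $x_*$, so they correspond to $\deg p=0$ and $\deg p=1$. Hence $y$
is an affine function of $\tilde y$. We may take $\tilde y=y$ and scale $Q$ so
that
\begin{equation}\label{eq:Q}
Q(y)=y'/g_k' .
\end{equation}
Put $\alpha=y(N_1)$ and $\beta=y(N_2)$. They are finite. They are not roots of
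$Q$, because $1\in W+\CC\sigma_0$ and so $\sigma_0(N_1)=\sigma_0(N_2)\neq0$.

If $N_1\neq N_2$, then $e^{\gamma u}=\lambda(y-\alpha)/(y-\beta)$ for a
constant $\lambda$. Comparing divisors, $\sigma_0$ is a multiple of
$Q(y)/(\lambda(y-\alpha)-(y-\beta))^n$. Condition \eqref{eq:glue} becomes
$\lambda^n=Q(\beta)/Q(\alpha)$, which is (E1).

If $N_1=N_2$, then $u=c/(\alpha-y)+c'$, and $\sigma_0$ is a multiple of
$Q(y)/(c+c'(\alpha-y))^n$. Condition \eqref{eq:glue} becomes
$c'=-cQ'(\alpha)/(nQ(\alpha))$, which is (E2).

\medskip
For the other two cases we assume that Step 3 does not apply. Then, by
\eqref{eq:dg} and \eqref{eq:glue}, every pole of $du$ is a pole of some
$dg_j$. Let $K$ be the field of meromorphic functions on $J$ generated over
$\CC$ by $y$ and the $g_j'/y'$. It does not depend on $\theta$, and by
\eqref{eq:dg} it is a subfield of the function field of $C$. So $K$ is the
function field of a fixed compact Riemann surface $\Gamma$, and we have a
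branched covering $\pi:C\to\Gamma$; see \cite{Forster} for this
correspondence. The degree of $\pi$ is at most that of
$y=\sigma_{k-1}/\sigma_k$ on $C$, hence at most $n$. The $dg_j$ are meromorphic
differentials on $\Gamma$. Their poles form a finite set
$\Sigma\subset\Gamma$, which is again independent of $\theta$.

\medskip\noindent\emph{Step 4: $\pi$ is unramified outside $\pi^{-1}(\Sigma)$.}
The fundamental group of $\Gamma\setminus\Sigma$ is finitely generated, so up
to isomorphism there are only finitely many such coverings of degree at most
$n$. On each of them, $du$ has no zeros and has a polar divisor of degree at
most $2$ supported in $\pi^{-1}(\Sigma)$. This leaves finitely many
possibilities for $du$ up to a constant factor. Finally, the function field of
each covering has at most $n$ embeddings over $K$ into the field of meromorphic
functions on $J$. Thus $s'(\theta,\cdot)$ lies in one of finitely many fixed
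one-dimensional spaces. By \eqref{eq:discrete}, the values of $\theta$ that
fall under this case do not accumulate, and we discard them.

\medskip\noindent\emph{Step 5: $\pi$ is ramified at a point $R$ with
$\pi(R)\notin\Sigma$.}
Then $R$ is not a pole of $du$, and every $dg_j$ vanishes at $R$. By
\eqref{eq:dg} and \eqref{eq:RR}, $W$ is the space of all elements of $L_n$ that
vanish at $R$. If $n\geq4$, then \eqref{eq:RR} provides elements of $W$ that
vanish to orders exactly $2$ and $1$ at $R$. Their ratio belongs to $K$ and has
a simple zero at $R$, which is impossible at a ramification point. Hence $n=3$.

Now $y=\sigma_1/\sigma_2$ has degree at most $2$ on $C$ and factors through
$\pi$. So it has degree $2$, it is ramified at $R$, and $K=\CC(y)$. Since $y$
has a simple pole, $\alpha=y(R)$ is finite. The element
$\sigma_R=(y-\alpha)\sigma_2$ of $W$ vanishes to order at least $3$ at $R$, so
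$\operatorname{div}\sigma_R=3R-3o$.

Let $u_R$ be a value of $u$ at $R$. Then $3u_R$ is a period of $\wp$. On a
torus this is Abel's theorem. On a sphere, $\sigma_R$ is a multiple of
$((v-e^{\gamma u_R})/(v-1))^3$ or of $(1-u_R/u)^3$, and \eqref{eq:glue} gives
$e^{3\gamma u_R}=1$ or $u_R=0$.

Put $\tilde u=u-u_R$. The elements of $L_3/\sigma_R$ have at most a triple pole
at $R$, have no other pole, and satisfy \eqref{eq:glue} on a sphere. Therefore
\[
L_3/\sigma_R=\spn(1,\wp(\tilde u),\wp'(\tilde u)),\qquad
W/\sigma_R=\spn(1,\wp(\tilde u)).
\]
In particular $1/(y-\alpha)=\sigma_2/\sigma_R=a\wp(\tilde u)+b$ with $a\neq0$,
and for some constants $a_0,a_1$,
\[
G=\spn(1,\wp(\tilde u))\,
\frac{d\tilde u}{\wp'(\tilde u)+a_1\wp(\tilde u)+a_0}.
\]
As $K=\CC(y)$, the elements of $G$ are invariant under
$\tilde u\mapsto-\tilde u$, which forces $a_0=a_1=0$. By \eqref{eq:cubic},
$G=\spn(1,y)\,dy/\tilde Q(y)$. Both $dg_2$ and $dg_1=y\,dg_2$ belong to $G$, so
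\eqref{eq:Q} holds for a constant multiple $Q$ of $\tilde Q$. Since
$s=\tilde u+u_R$, we have obtained (E3).

\medskip
In Steps 3 and 5 the polynomial $Q$ is given by \eqref{eq:Q}, so it is real and
does not depend on $\theta$. It remains to choose a subinterval of $J$ on which
$y$ is finite and $y'\neq0$, and whose image under $\mle_1$ avoids the
discarded values. The model is then $n$-exceptional.
\end{proof}

\begin{remark}\label{rem:main}
\textbf{(1)} For an exceptional model, the theorem does not decide whether the
$n-1$ sums can be chosen on all of $I$ at once. They can in each of the
examples of Section~\ref{sec:examples}.\\
\textbf{(2)} There is no such short list for $n=2$: every symmetric location
family with $(\log f)''<0$ has $\mle_2=(x_1+x_2)/2$.\\
\textbf{(3)} Analyticity of the model cannot be replaced by smoothness. Take a
scale family on $(0,\infty)$ whose standard density $f$ is proportional to
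$e^{-x}$ on $(0,n]$, with $-xf'(x)/f(x)$ increasing. Its MLE is $\bar x$,
because $x_i/\bar x<n$. This is the covering phenomenon of \cite{DLS}.\\
\textbf{(4)} In the Delta method the regularity is usually placed on $F$
instead of $g$. The bound $k\geq m=\min(r,n-1)$ also holds for arbitrary $g$ if
$F$ is locally Lipschitz. In the proof of Lemma~\ref{lem:reg}, consider the map
$\xb\mapsto(\mle_n(\xb,z_j))_{j\leq m}$ on $U$. Its Jacobian is a non-zero
multiple of $\det[s'(\mle_n(\xb,z_j),x_i)]$, which by analyticity in $\theta$
is non-zero for suitable $z_j$. Its image thus has interior points in $\R^m$.
This image is also a locally Lipschitz image of a subset of $\R^k$, under
$t\mapsto(F(t+g(z_j)))_{j\leq m}$, whence $k\geq m$.
\end{remark}

By \eqref{eq:bounds}, a representation with $k\leq n-2$ forces $r\leq k$. With
$p$ parameters, the argument of Lemma~\ref{lem:reg} would spend $p$ scalar
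observations on steering the estimate, which suggests the threshold
$n\geq k+p+1$. In fact the threshold does not depend on $p$. The reason is that
the likelihood equations come from a gradient.

\begin{theorem}\label{thm:multi}
Let $\Theta\subset\R^p$ and $\mathcal X\subset\R^d$ be open and connected, and
let $l:\Theta\times\mathcal X\to\R$ and $g:\mathcal X\to\R^k$ be analytic. Let
$n\geq k+2$. Suppose that, on a connected open set $U\subset\mathcal X^n$, the
MLE is an analytic map whose image has interior points, and that on $U$ it is a
function of $T=\sum_ig(x_i)$. Then \eqref{eq:expfam} holds on
$\Theta\times\mathcal X$ with this same $g$.
\end{theorem}

\begin{proof}
We may assume that $1,g_1,\ldots,g_k$ are linearly independent. The ranges of
the matrices $Dg(x)$ then span $\R^k$, and so do some $k\leq n-2$ of them. By
analyticity, $\sum_{i\geq3}g(x_i)$ is a submersion on a dense open set. By
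Sard's theorem, $\mle_n$ is a submersion on a non-empty open subset of $U$.
After shrinking $U$, the map $\xb\mapsto(x_1,x_2,T)$ is therefore a submersion,
and $\mle_n=F(T)$ with $F$ an analytic submersion.

Let $\Phi(\xb)=\sum_il(\mle_n(\xb),x_i)$. By the likelihood equations,
$\nabla_{x_i}\Phi=(\nabla_xl)(F(T),x_i)$. Put
\[
b(t,x)=DF(t)^{\top}(\nabla_\theta l)(F(t),x)\in\R^k .
\]
The two ways of computing the mixed derivatives of $\Phi$ in $x_1$ and $x_2$
give, for all coordinates $x^\mu$ of $x$ and $z^\nu$ of $z$,
\[
\frac{\partial^2}{\partial x^\mu\,\partial z^\nu}
\big[b(t,x)\cdot g(z)-b(t,z)\cdot g(x)\big]=0
\qquad\text{at }(x,z,t)=(x_1,x_2,T).
\]
These points fill an open set. So, for $t$ in an open set, the identity holds
for all $x,z\in\mathcal X$. Integrating from a base point $x_0$,
\[
\big(b(t,x)-b(t,x_0)\big)\cdot\big(g(z)-g(x_0)\big)
=\big(b(t,z)-b(t,x_0)\big)\cdot\big(g(x)-g(x_0)\big).
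\]
Choose $k$ points $z$ for which the vectors $g(z)-g(x_0)$ form a basis. It
follows that each component of $b(t,\cdot)$ lies in $\spn(1,g_1,\ldots,g_k)$.
Since $DF(t)^\top$ is injective, the same is true of
$\nabla_\theta l(\theta,\cdot)$ for $\theta$ in an open set, and hence for all
$\theta$. Integration in $\theta$ gives \eqref{eq:expfam}.
\end{proof}

To place these results, we compare them with the closest earlier ones.
\begin{itemize}
\item Theorem~\ref{thm:gauss} is the case $k=1$, since \eqref{eq:onesum} makes
$g=q\circ\mle_1$ continuous. Theorem~\ref{thm:multi} allows any number of sums
and parameters, needs no group structure, and uses only an open set of samples
of one size. For $k=1$ its threshold is the value $3$ of \cite{AG}. The
logistic model of Subsection~\ref{sec:logistic} shows that $k+2$ cannot be
lowered to $k+1$.
\item \cite{BNP} prove that positive, continuously differentiable densities on
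an interval have order at most $k$ if they admit a continuous sufficient
statistic in $\R^k$ for some $n>k$. We ask only that the sums determine one
number, the MLE. Theorem~\ref{thm:main} shows that the same conclusion follows,
apart from the models of Definition~\ref{def:exc}, for which it is false.
\item The lower bound of \cite{Wagstaff} concerns the worst symmetric function.
Theorem~\ref{thm:main} applies to each individual model.
\end{itemize}
On the other hand, the earlier characterisations require less smoothness of the
density than we do.

\section{Calculation of the number of sums for specific models}
\label{sec:examples}

We first treat models that are never exceptional, and then exhibit each of the
three exceptional forms. Throughout, $n\geq3$.

\subsection{Curved exponential, Student and Weibull models}

Theorem~\ref{thm:main} and Remark~\ref{rem:main}(4) settle the scope of the
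direct Delta method.

\begin{corollary}\label{cor:curved}
Assume (A1)--(A3). A curved exponential family of order $r<\infty$ has
$\kappa_n=\min(r,n)$. In every other model, any representation \eqref{eq:rep}
with $g$ continuous or $F$ locally Lipschitz uses at least $n-1$ sums.
\end{corollary}

The Generalised Gamma scale family studied by \cite{AL}, which includes the
Weibull, has $r=1$. The location family with density proportional to
$\exp(-x^2-x^{2m})$ has $r=2m-1$. For models of infinite order the following
criterion is convenient.

\begin{proposition}\label{prop:test}
In an $n$-exceptional model, the functions $s'(\theta,\cdot)^{-2}$ with
$\theta\in\mle_1(J)$ span a space of dimension at most five on the interval $J$
of Definition~\ref{def:exc}.
\end{proposition}

\begin{proof}
In each of (E1)--(E3), $(y'/s')^2$ is a polynomial of degree at most four in
$y$.
\end{proof}

Consider the Student location family with $\nu$ degrees of freedom. All
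maximisers of the likelihood lie between the extreme observations, and
(A1)--(A3) hold. We have
\[
s'(\theta,x)=(\nu+1)\frac{\nu-(x-\theta)^2}{(\nu+(x-\theta)^2)^2}.
\]
Both the poles and the zeros of this rational function move with $\theta$.
Hence $r=\infty$, the model is not exceptional, and $\kappa_n=n$.

For the Weibull shape parameter, $f(x|\theta)=\theta x^{\theta-1}e^{-x^\theta}$,
take $I=(1,\infty)$. The log-likelihood is strictly concave in $\theta$,
(A1)--(A3) hold, and
\[
x\,s'(\theta,x)=1-(1+\theta\log x)\,x^\theta .
\]
Different values of $\theta$ give different rates of growth as $x\to\infty$. So
the functions $s'(\theta,\cdot)$ are linearly independent, and so are the
functions $s'(\theta,\cdot)^{-2}$. Again $\kappa_n=n$.

\subsection{The Generalised Beta distribution of the second kind}

Let $a,b,\delta>0$ be known and let $\theta>0$ be the scale parameter in
\[
f(x|\theta)=\frac{\delta}{x\,B(a,b)}\,
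\frac{(x/\theta)^{\delta a}}{(1+(x/\theta)^\delta)^{a+b}},\qquad x>0 .
\]
This family contains the Burr XII ($a=1$), Lomax ($a=\delta=1$) and $F$
($\delta=1$) distributions. After rescaling, it tends to the Generalised Gamma
as $b\to\infty$.

\begin{proposition}\label{prop:gb2}
Let $\tau=a/(a+b)$. Then $\kappa_n=n-1$ if $n\tau$ is an integer, and
$\kappa_n=n$ otherwise.
\end{proposition}

\begin{proof}
With $z=x^\delta$ and $t=\theta^\delta$,
\begin{equation}\label{eq:gb2}
s(\theta,x)=\frac{\delta(a+b)}\theta\Big(\frac z{z+t}-\tau\Big)
=\frac{\delta(a+b)t}\theta\Big(\frac1{-t-z}+\frac{1-\tau}t\Big).
\end{equation}
The sum $\sum_iz_i/(z_i+t)$ decreases from $n$ to $0$ with negative
derivative, so (A1)--(A3) hold. The pole at $z=-t$ shows that $r=\infty$.

In terms of the elementary symmetric polynomials $e_j$ of $z_1,\ldots,z_n$, the
likelihood equation reads
\begin{equation}\label{eq:gb2eq}
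\sum_{j=0}^n(j-n\tau)\,e_j\,t^{-j}=0 .
\end{equation}
If $m=n\tau$ is an integer, then $e_m$ is absent from it. Consider the $n-1$
sums
\[
\sum_iz_i^{\,j}\ \ (1\leq j<m),\qquad\sum_i\log z_i,\qquad
\sum_iz_i^{-j}\ \ (1\leq j<n-m).
\]
By Newton's identities they determine $e_1,\ldots,e_{m-1}$, then $e_n$, and
then $e_{n-1}/e_n,\ldots,e_{m+1}/e_n$. So they determine the MLE, and
$\kappa_n=n-1$ by \eqref{eq:bounds}.

Conversely, suppose that the model is $n$-exceptional. The function
$1/\partial_zs$ is proportional to $(z+t)^2$. Form (E3) puts its square in a
fixed two-dimensional space, so it occurs for at most two values of $\theta$.
For the other values, $(z+t)^2$ lies in $\spn(1,y,y^2)/(dy/dz)$. This space
therefore equals $\spn(1,z,z^2)$. Taking ratios, each of $y$ and $z$ is a
rational function of the other, so they are related by a M\"obius map. As $ds$
has a double pole at $z=-t$, the form is (E2), with $\alpha$ corresponding to
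$-t$.

The bracket in (E2) is the derivative of $n^{-1}\log((w-y)^n/Q(w))$ at
$w=\alpha$. A M\"obius substitution in both $w$ and $y$ preserves this form, up
to a constant factor and a change of the polynomial $Q$. So we may take $y=z$
and $\alpha=-t$. Comparison with \eqref{eq:gb2} gives
$Q'(w)/Q(w)=n(1-\tau)/w$ for infinitely many $w$. Since $Q$ is a polynomial,
$n\tau$ is an integer. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{The three exceptional forms}

\subsubsection{The rational case: the logistic distribution}
\label{sec:logistic}

Taking logarithms turns the previous model into a location family. The choice
$a=b=\delta=1$ gives the logistic distribution, and $a=b=1/2$, $\delta=2$ gives
the hyperbolic secant. In both cases $\tau=1/2$, so $\kappa_n=n-1$ for even $n$
and $\kappa_n=n$ for odd $n$. For four logistic observations,
\eqref{eq:gb2eq} says that $t=e^{\mle_4}$ is the positive root of
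\[
2t^4+t^3\sum_ie^{x_i}=e^{\sum_ix_i}\Big(2+t\sum_ie^{-x_i}\Big).
\]
Three sums are thus enough for four observations, although they are not a
sufficient statistic. For five observations no four continuous sums are enough.

\subsubsection{The logarithmic case}

The location family with density proportional to
$\sqrt{1+x^2}\,e^{-x\arctan x}$ has the score $\arctan(x-\theta)$. For even $n$
this is (E1), with $y=x$, $Q=1$ and $\alpha,\beta=\theta\pm\mathrm i$. As
$\theta$ increases, the argument of $\prod_j(\theta+\mathrm i-x_j)$ decreases
from $n\pi$ to $0$, and it equals $n\pi/2$ at the MLE. So the MLE is the middle
one of the $n-1$ real zeros of the imaginary part of this product. That
imaginary part does not involve $x_1\cdots x_n$. Hence the first $n-1$ sample
moments determine the MLE, and $\kappa_n=n-1$.

\subsubsection{The sporadic case $n=3$}

Form (E3) is also realised by probability densities. Let $\psi(\theta,x)$ be
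analytic near $(\theta_0,x_0)$, with $\psi=0$, $\partial_x\psi\neq0$ and
$\partial_\theta\psi<0$ at that point. On a short compact interval around
$x_0$, choose an affine function $l(\theta_0,\cdot)$ with $\int e^l\,dx=1$ and
$\int\psi e^l\,dx=0$. For $\theta$ near $\theta_0$, solve
\[
\partial_\theta l=c\,\psi,\qquad
c=-\frac{\int(\partial_\theta\psi)\,e^l\,dx}{\int\psi^2e^l\,dx}>0 .
\]
This is an analytic differential equation in the Banach space of bounded
holomorphic functions on a neighbourhood of the interval. It preserves
$\int\psi e^l\,dx=0$, and therefore $\int e^l\,dx=1$. We obtain a family of
densities with score $c(\theta)\psi$, and it satisfies (A1)--(A3) on a smaller
interval $I$.

The simplest example is $\psi=\arcsin(x/\theta)-\pi/6$ near $(2,1)$. This is
(E3) with $y=x^2$, $\alpha=\theta^2$ and $Q(w)=-w$, a case in which the
elliptic integral degenerates. It is not of form (E1) or (E2), since the
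functions $\sqrt{\theta^2-x^2}$ are linearly independent. The MLE for three
observations is the positive root of
\[
\theta^3-\theta\,(x_1^2+x_2^2+x_3^2)-2x_1x_2x_3=0 ,
\]
that is, the diameter of the semicircle spanned by three consecutive chords of
lengths $x_1,x_2,x_3$. It is a function of the two sums $\sum_ix_i^2$ and
$\sum_i\log x_i$.

\medskip
Table~\ref{tab} collects the values found for the standard distributions.

\begin{table}[h]
\caption{Least number of sums for the MLE, $n\geq3$}
\vspace{0.04in}
\centering
\begin{tabular}{l|c|l}
Model and parameter & $r$ & $\kappa_n$\\
\hline\hline
Generalised Gamma, scale & $1$ & $1$\\
\hline
$\exp(-x^2-x^{2m})$, location & $2m-1$ & $\min(2m-1,n)$\\
\hline
Student and Cauchy, location & $\infty$ & $n$\\
\hline
Weibull, shape & $\infty$ & $n$\\
\hline
Logistic, location & $\infty$ & $n-1$ if $n$ is even, else $n$\\
\hline
Burr XII and Lomax, scale & $\infty$ &
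$n-1$ if $\frac n{1+b}\in\mathbb Z$, else $n$
\end{tabular}
\label{tab}
\end{table}

\end{document}
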